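# Near-Optimal Multi-Agent Exploration of Weighted Graphs with Communication Only at Meetings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that are to cover an unknown environment must first learn where they can go. We ask whether $N$ agents can do this $N$ times faster than one when travel takes time, agents may crash, and there is no communication network. We propose MeetEx, a randomized algorithm whose agents exchange information only when they stand at the same vertex. It explores every weighted graph within a polylogarithmic factor of the time needed by a team that knows the graph in advance. The guarantee persists under adaptive crashes, with $N$ replaced by the number of survivors. Both randomness and meetings are necessary: deterministic teams lose a factor $\Omega(N)$ even with global communication, and so do randomized teams that never communicate. As an application, we obtain safe, near-optimal coverage control with a bound on elapsed time, travel included, in which the whole sampling cost is divided by $N$.

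## 1 Introduction

In safe coverage control, a team must place itself well in a region whose safe part is initially unknown. Prajapat et al. [1] showed that near-optimal coverage can be reached safely in finitely many iterations. Their bound does not decrease with the size of the team, and they leave the planning of trajectories open. It therefore remains unclear how much time a larger team saves.

Three difficulties stand in the way. (*i*) *Travel takes time*, and agents must be dispatched before anyone knows where the work lies. (*ii*) *Information travels with the agents* in caves, under water and in dense forest, so distant agents may unknowingly repeat each other's work. (*iii*) *Agents fail*, and unshared observations are lost with them. Difficulty (*i*) alone is the collective exploration problem of Fraigniaud et al. [3]. A polylogarithmic competitive ratio was obtained only recently, for trees and with global communication [5].

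We address the three difficulties together. **Firstly**, we give MeetEx and prove that it is optimal up to polylogarithmic factors on every weighted graph. It needs no network and leaves no marks in the environment. We know of no earlier polylogarithmic guarantee for teams on general weighted graphs, even with global communication. **Secondly**, we prove that without randomness, or without meetings, a team can lose a factor $\Omega(N)$. **Finally**, we derive SafeMeet, an algorithm for safe coverage control from noisy measurements.

## 2 Problem Statement

**Environment.** The environment is a fixed, connected, undirected graph $G=(V,E)$ with named vertices, edge lengths $w_e\ge1$ and shortest-path metric $d$. Each vertex has a *workload* $\tau_v\ge0$. All $N$ agents start at a depot $x_0$. They know only a bound $n\ge|V|\ge2$.

**Agents.** Agents have identifiers, private coins and a common clock. Each keeps a *log* of measurements and edges. An agent may wait, take a measurement in unit time, or traverse an edge $e$ of its log in time $w_e$.

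An agent at $v$ *resolves* $v$ at the latest when its log contains $\tau_v$ measurements taken at $v$, by any agents. It then learns the edges at $v$, their lengths and the names of their endpoints. The case $\tau\equiv0$ is the model of Kalyanasundaram and Pruhs [4].

**Communication and crashes.** Two agents can merge their logs only when they are at the same vertex at the same time. An adversary that sees the entire past may remove agents, together with their logs, at any moment. It spares at least $N_s\ge1$ agents, where $N_s$ is unknown to the team.

**Objective.** Exploration is complete when the survivors are at the depot with a log in which every vertex is resolved. Let $D=\max_v d(x_0,v)$, let $W$ be the weight of a minimum spanning tree, and let $H=\sum_v\tau_v$. Our benchmark is
$$T^\star=D+\frac{W+H}{N_s}.$$
Suppose each $v$ needs exactly $\tau_v$ measurements. Then even $N_s$ agents who know $G$ need time $T^\star/2$: one of them travels at least $D$, and together they travel at least $W$ and measure at least $H$ times.

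**Safe coverage.** In our application the agents know a connected transition graph $(\mathcal V,\mathcal E)$ with unit travel times, and they do not crash. A constraint $q$ and a density $\rho\ge0$ are unknown and are measured with independent $\mathcal N(0,\sigma^2)$ noise. A location is safe if $q(v)\ge0$, and $q$ changes by at most $L_q$ across an edge.

Fix a threshold $\kappa\ge L_q$ and call $v$ *open* if $q(v)\ge\kappa$. Assume that $x_0$ is open and that all gaps $\gamma_v=|q(v)-\kappa|$ are positive. Let $O$ be the component of $x_0$ among the open locations, and let $\bar R$ consist of $O$ and its neighbours. Every location in $\bar R$ is safe. For $\kappa=L_q+\epsilon_q$ and the hop metric, $\bar R$ is the safely reachable set of [1] (Appendix D).

Given sensing regions $S(x)$, the coverage of a placement $X\subseteq\bar R$ is
$$F(X;\rho)=\frac1{|\mathcal V|}\sum_{v\in\bar R\cap\bigcup_{x\in X}S(x)}\rho(v).$$

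## 3 Background

**Clearance.** Let $K$ be the set of resolved vertices in a log. A vertex is *known* if it is the depot or an endpoint of an edge at $K$. Write $d_K$ for the distance that uses only edges with an endpoint in $K$; it may be infinite. The *clearance* of $v$ is
$$f_K(v)=d(v,V\setminus K),$$
with $f_V\equiv\infty$. It is nondecreasing in $K$ and 1-Lipschitz in the true metric $d$. The agents can nevertheless compute it. A shortest path to $V\setminus K$ has all but its last vertex in $K$, so $f_K(v)=d_K(v,V\setminus K)$.

**Ball growing.** We form subteams by the argument of Awerbuch [14].

**Lemma 1.** *Let at most $N$ agents have one point each in a metric space, and let $s>0$ and $\varepsilon\in(0,1]$. One can form disjoint groups, omitting at most an $\varepsilon$ fraction of the agents, with two properties. Points of different groups are more than $s$ apart. The points of a group lie within $2s\ln N/\varepsilon$ of one of them, its centre.*

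*Proof.* Pick the point $c$ of a remaining agent, and let $n_a$ count the remaining agents within distance $as$ of $c$. The least integer $a\ge0$ with $n_{a+1}\le(1+\varepsilon)n_a$ satisfies $(1+\varepsilon)^a\le N$. Group the inner $n_a$ agents, omit the other $n_{a+1}-n_a$, and repeat on the rest. ∎

**Greedy coverage.** For a nonnegative density, $F$ is monotone and submodular. Greedy selection of $N$ locations therefore attains at least $1-1/e$ times the optimum [19].

## 4 MeetEx and SafeMeet

### 4.1 MeetEx: exploration with communication only at meetings

**Intuition.** Exploration is complete once the clearance of the depot exceeds $D$. We pursue this goal recursively. At each level an agent has an *anchor*, whose clearance it tries to raise. It does so by repeatedly choosing a nearby anchor for the level below. There are logarithmically many levels, so each may waste only an inverse-logarithmic fraction of the effort.

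**Choosing anchors.** An agent samples lower-level anchors with exponential weights that favour small clearance. Progress averaged under these weights converts almost without loss into progress at its own anchor.

**Forming subteams.** Agents whose anchors are close on the current map work together, and different subteams do not communicate until they return. Two subteams may still enter the same unknown region from different sides. This reveals a large shortcut, and an anchor can gain much from shortcuts only logarithmically often. We therefore keep anchors fixed while regrouping many times.

**Parameters.** For a confidence level $\delta\in(0,1)$, set
$$\ell=\lceil\log_2(nN/\delta)\rceil+7,\qquad \varepsilon=\frac1{200\ell},\qquad Q=\frac{\ell}{\varepsilon^2},\qquad B=\frac Q\varepsilon .$$
A *run* at scale $h\ge1$ has levels $0,\dots,J$, where
$$J=\min\{\lceil\log_B(Qh)\rceil,\ \lceil\log_Bn\rceil+6\}.$$
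For $0\le j\le J+1$, put
$$h_j=hB^{j-J},\qquad r_j=Qh_j,\qquad s_j=12\ell r_j,\qquad \Delta_j=2\ell s_j/\varepsilon .$$
During the run, each edge is treated as having the *padded* length $\max\{w_e,r_0\}$.

---

**Algorithm 1: Sortie$(j,A,(c_i)_{i\in A})$**

**Input.** A team $A$ at one vertex, its *base*, with a common log whose resolved set is $K_0$. Each agent has a known anchor $c_i$ with $f_{K_0}(c_i)<r_j$.

**If $j=0$:** Each agent walks to its anchor and takes $\lceil r_0\rceil$ measurements. Members with the same anchor merge their logs there and resolve it if they can. All return to the base and merge their logs.

**If $j\ge1$:** Set $X_i\leftarrow\emptyset$ for all $i$. Perform $B$ *iterations* of the following steps, where $K$ is the current resolved set.

1. Call agent $i$ *active* if it is alive and $f_K(c_i)<f_{K_0}(c_i)+h_j$.
2. Group the active agents by Lemma 1, using their anchors, the metric $d_K$ and $s=s_j$.
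3. For each grouped agent $i$, if no $u\in X_i$ has $f_K(u)<r_{j-1}$, *refresh*
$$X_i\leftarrow\{u\notin K: d_K(c_i,u)<2r_j\}.$$
4. Each grouped agent independently draws $u_i\in X_i$ with probability proportional to
$$e^{-\varepsilon f_K(u)/h_{j-1}}\,\mathbf 1[f_K(u)<r_{j-1}].$$
5. In parallel, each group $A'$ walks to its centre, executes Sortie$(j-1,A',(u_i)_{i\in A'})$, and walks back. The other agents wait at the base.
6. All surviving members merge their logs.

---

**Algorithm 2: MeetEx**

For $h=1,2,4,\dots$, perform a *block* of $4\ell$ runs at scale $h$. In each run the surviving agents clear their logs and execute Sortie at level $J$ with every anchor equal to $x_0$. Stop after a run in which every known vertex is resolved.

---

**Timing.** Each walk in a level-$j$ call is allotted exactly $2\Delta_{j+1}$ time units. Every meeting thus has a fixed time, and nobody waits for a crashed agent. Agents ignore chance encounters and record nothing while in transit.

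### 4.2 SafeMeet: safe coverage control

**Safe expansion.** We run MeetEx, with confidence level $\delta/3$, on an auxiliary graph with unit lengths. Its nodes are the locations in $O$ and the edges of $\mathcal E$ that touch $O$. An edge-node is adjacent to its open endpoints. We take $n=|\mathcal V|+|\mathcal E|$.

Location-nodes have workload zero. An edge-node is physically placed at its endpoint with the smaller name. Measuring it means sampling $q$ at both endpoints and returning, so we slow the clock by a factor of four.

Suppose that in the $a$-th run an agent at an edge-node holds $\nu$ measurements of it. The agent resolves the node if both sample means differ from $\kappa$ by more than
$$\omega_a(\nu)=\sigma\sqrt{\frac2\nu\ln\frac{36a^2\nu^2n^2NB^7}{\delta}} .$$
It declares an endpoint open if its mean exceeds $\kappa$.

**Coverage.** Once $\bar R$ is known, take a tour of a spanning tree of $\bar R$ with $\nu_\rho=\lceil8\sigma^2\epsilon_\rho^{-2}\ln(6|\mathcal V|/\delta)\rceil$ density measurements per location. The agents split this work into $N$ consecutive pieces of nearly equal duration and meet again at $x_0$. They clip the sample means at zero, compute the greedy placement, and move there.

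## 5 Analysis

**MeetEx.** Our main result is the following (proof in Appendix B).

**Theorem 1.** *For every weighted graph, all workloads and every crash adversary, MeetEx completes the exploration in time*
$$O\!\left(\Big(D+\frac{W+H}{N_s}\Big)\log^{24}\frac{nN}\delta\right)$$
*with probability at least $1-\delta$, and also in expectation.*

The proof tracks the fraction of intended progress that is missed at each level. The main obstacle is that progress occurs where agents were sent, so it may be unrepresentative of the distributions they sampled from. Since clearance is Lipschitz in the true metric, we can bound this bias on a net of the unknown graph. Each net point contributes only polylogarithmically often, provided it is not worked on by teams that are unaware of each other. The shortcut argument shows that such overlaps involve few agents.

**Corollary 1.** *Without workloads or crashes, collective exploration of weighted graphs has randomized competitive ratio $O(\log^{24}n)$ for every team size, with communication only at meetings.*

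Indeed, $W\le nD$, so it suffices to use $\min\{N,n\}$ agents and $\delta=1/2$.

**Randomness and meetings.** Neither resource can be dropped (proof in Appendix C).

**Theorem 2.** *Let $N\ge2$, with no workloads or crashes, and require only that each vertex be visited by some agent.*

*(a) Every deterministic algorithm, even with instantaneous global communication, needs time $\Omega(NT^\star)$ on some weighted graph with $N^2+1$ vertices.*

*(b) Every randomized algorithm whose agents never communicate, even with shared coins, needs expected time $\Omega(NT^\star)$ on some unit-length tree with $O(N\log N)$ vertices.*

**SafeMeet.** Let $D_q$ be one plus the largest distance from $x_0$ in the subgraph induced by $O$. The next result is proved in Appendix D.

**Theorem 3.** *With probability at least $1-\delta$, SafeMeet visits only safe locations and reaches a placement $X$ with*
$$F(X;\rho)\ge\Big(1-\frac1e\Big)\max_{X'\subseteq\bar R,\ |X'|\le N}F(X';\rho)-\epsilon_\rho$$
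*within total time, travel included,*
$$\tilde O\!\left(D_q+\frac1N\sum_{v\in\bar R}\Big[\deg(v)\Big(1+\frac{\sigma^2}{\gamma_v^2}\Big)+\frac{\sigma^2}{\epsilon_\rho^2}\Big]\right).$$
*Here $\tilde O$ hides factors polylogarithmic in $|\mathcal V|$, $N$, $1/\delta$ and the displayed quantity.*

## 6 Related work

**Safe exploration.** SafeMaC [1] extends GoOSE [2] to teams that share all observations instantly. Its iteration bound is at least of order $|\bar R|/\epsilon_q^2$ for every $N$ and does not count travel. Theorem 3 counts travel and divides the sampling cost by $N$. Unlike [1], it assumes a common depot and depends on the gaps $\gamma_v$.

**Trees.** Fraigniaud et al. [3] obtained the ratio $O(N/\log N)$ with agents that write on the vertices. Deterministic algorithms have ratio $\Omega(\log N/\log\log N)$ [11]. The closest result to ours is the deterministic $O(\log^2N)$ ratio of Cosson and Massoulié [5], which uses global communication. On trees it is sharper than Theorem 1, independent of $n$, and valid asynchronously. For asynchronous agents that only write on vertices, the same authors obtain $O(N/\log N)$ [6].

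**General graphs.** When all edges must be traversed, Cosson [7] gives the ratio $N$. Dereniowski et al. [8] explore unit-length graphs in time $O(D)$ with local communication, using $Dn^{1+\Omega(1)}$ agents. A polylogarithmic ratio is known for grids with rectangular obstacles [10]. In the weighted model of [4], one agent can be constant-competitive [12], and teams have been studied on cycles and tadpole graphs [13].

**Techniques.** Ortolf and Schindelhauer [9] used recursion over depth scales to obtain a subpolynomial ratio on trees. Our sampling rule is the exponential-weights rule [15]. Composing such rules over a hierarchy with a small loss per level goes back to Bartal et al. [16]. Exponentially discounted distances are familiar from low-diameter clustering [17], and bounding nets by tour length from the analysis of the nearest-neighbour heuristic [18].

## 7 Conclusion

Scheduled meetings suffice for near-optimal exploration of every weighted graph, even when agents crash. The result is theoretical: the constants and the exponent 24 are far too large for practice, and we have not optimized them. The algorithm also relies on a common clock, a common depot and named vertices. Whether a ratio polylogarithmic in $N$ alone is possible in this model remains open.

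# Appendix

## A Definitions

Fix a run at scale $h$, condition on the history before it, and let $k\ge N_s$ agents be alive at its start. Distances and clearances refer to padded lengths. Let $\tilde W$ and $\tilde D$ be the padded values of $W$ and $D$. Note that $\ell\ge8$ and $1\le J\le\ell$.

**Calls.** A *call* $C$ is one execution of Sortie. Its team $A_C$ is the group as originally formed. Its initial and final resolved sets are $K_C\subseteq K'_C$, with $K'_C=K_C$ if the whole team crashes. The *gain* of a level-$j$ call at $v$ is
$$g_C(v)=\min\Big\{1,\ \frac{f_{K'_C}(v)-f_{K_C}(v)}{h_j}\Big\}.$$
Anchors have finite clearance, so $K_C\ne V$ and $g_C$ is well defined. It takes values in $[0,1]$ and is $(2/h_j)$-Lipschitz.

A call *precedes* another if it ends before the other starts and its final log is contained in the other's initial log.

**Losses.** A *level-$j$ pair* $(i,C)$ consists of a level-$j$ call and an agent $i\in A_C$. There are at most
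$$M_j=kB^{J-j}=kh/h_j$$
such pairs. Let $c_{i,C}$ be the anchor of the pair. For $j<J$, let $p_{i,C}$ be the distribution from which this anchor was drawn. Summing over level-$j$ pairs, define
$$U_j=\frac1{M_j}\sum_{(i,C):\ i\text{ survives }C}\big(1-g_C(c_{i,C})\big),\qquad 
\bar U_j=\frac1{M_j}\sum_{(i,C)}\big(1-\langle p_{i,C},g_C\rangle\big).$$

**Clean pairs.** Put
$$Z_j(c;K)=\sum_{v\in V}2^{-d_K(c,v)/(6r_j)}\in[1,n].$$
This quantity is nondecreasing in $K$. Consider an iteration of a level-$j$ call that changes the resolved set from $K$ to $K'$. A member with anchor $c$ is *disturbed* in this iteration if it crashes during it, or if $Z_j(c;K')>\frac98Z_j(c;K)$.

A pair $(i,C)$ of level $j<J$ is *clean* if $i$ is disturbed in none of the higher-level iterations that contain $C$. In particular, $i$ survives all these iterations.

## B Proof for Theorem 1 (MeetEx)

The proof has four steps.

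1. We check that the schedule is feasible and bound its length (Lemma 2).
2. We show that most pairs are clean, and that clean pairs at the same place are ordered in time (Lemmas 3–5).
3. We bound $U_0$, then $\bar U_j$ in terms of $U_j$, and then $U_j$ in terms of $\bar U_{j-1}$ (Lemmas 6–8).
4. We deduce that a block at a large enough scale succeeds (Proposition 1).

**Lemma 2 (Schedule).** *A run is well defined and lasts $O(\ell^{15}h)$. If $h\ge16B^2T^\star$, then*
$$\tilde D\le h/8,\qquad 8B^2\tilde W\le kh,\qquad H\le kh.\tag{1}$$

*Proof.* An active agent has $f_K(c_i)<r_j+h_j\le2r_j$. A refreshed list is therefore nonempty, and its vertices have clearance zero. So the draw is well defined, and the new anchor satisfies the input condition of the subcall.

Every walk in a level-$j$ call joins the base to an anchor. For $j=J$ these coincide. For $j<J$, Lemma 1 and the definition of $X_i$ bound their known distance by $\Delta_{j+1}+2r_{j+1}\le2\Delta_{j+1}$. The allotted time thus suffices.

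The choice of $J$ gives $r_0>1/B$, so $\lceil r_0\rceil\le r_1\le\Delta_1$. The durations of calls satisfy
$$T_0\le5\Delta_1,\qquad T_j=B(T_{j-1}+4\Delta_{j+1}).$$
Since $\Delta_j=24\ell^2Bh_j$, we get $T_j/h_j=T_{j-1}/h_{j-1}+96\ell^2B^3$. As $B=O(\ell^4)$, it follows that $T_J=O(\ell^{15}h)$.

If $J=\lceil\log_B(Qh)\rceil$, then $r_0\le1$ and padding changes nothing. Otherwise $B^J\ge nB^6$, so $nr_0\le h/B^5$. In both cases $\tilde D\le D+h/B^5$ and $\tilde W\le W+h/B^5$. Together with $k\ge N_s$, this gives (1). ∎

**Lemma 3 (Most pairs are clean).** *For $j<J$, at most $\varepsilon M_j$ level-$j$ pairs are not clean.*

*Proof.* An agent's anchor is fixed during a call. The agent is therefore disturbed in at most $1+\ln n/\ln(9/8)\le10\ell$ iterations of that call.

For $m>j$, an agent joins at most $B^{J-m}$ level-$m$ calls. Each iteration of such a call contains at most $B^{m-1-j}$ of the agent's level-$j$ calls. Summing over agents and over $m$ bounds the number of unclean pairs by $10\ell JM_j/B\le10\ell\varepsilon^3M_j\le\varepsilon M_j$. ∎

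**Lemma 4 (Shortcuts).** *Let $K\subseteq K'$ and $d_{K'}(c,\tilde c)\le6r_m$. Suppose that passing from $K$ to $K'$ multiplies each of $Z_m(c;\cdot)$ and $Z_m(\tilde c;\cdot)$ by at most $9/8$. Then $d_K(c,\tilde c)\le s_m$.*

*Proof.* Let $a(v)$ and $b(v)$ be the summands of $Z_m(c;K)$ and $Z_m(\tilde c;K)$. Let $a'\ge a$ and $b'\ge b$ be the corresponding summands for $K'$. Put $S=\max\{\sum a',\sum b'\}\ge1$.

The triangle inequality gives $\min\{a',b'\}\ge\frac12\max\{a',b'\}$ pointwise. The growth assumption gives $\sum(a'-a)\le S/9$ and $\sum(b'-b)\le S/9$. Hence
$$\sum_v\min\{a(v),b(v)\}\ge\frac S2-\frac{2S}9>\frac14 .$$
Some $v$ therefore has $a(v),b(v)>1/(4n)$. Going through $v$ gives $d_K(c,\tilde c)\le12r_m\log_2(4n)\le s_m$. ∎

**Lemma 5 (No simultaneous duplication).** *Let $(i,C)$ and $(\tilde\imath,\tilde C)$ be clean level-$j$ pairs with $C\ne\tilde C$. Suppose that some vertex $z$ satisfies*
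$$d_{K'_C}(c_{i,C},z)\le r_j\qquad\text{and}\qquad d_{K'_{\tilde C}}(c_{\tilde\imath,\tilde C},z)\le r_j .$$
*Then one of the two calls precedes the other.*

*Proof.* Consider the lowest call that contains both, and let $m>j$ be its level.

Suppose first that $C$ and $\tilde C$ lie in different iterations of it. The clean agent of the earlier call survives its iteration and carries that call's final log to the merge in step 6. So the earlier call precedes the later one.

Otherwise they lie in different groups of one iteration, which changes the resolved set from $K$ to $K'$. The level-$m$ anchors $c,\tilde c$ of the two agents satisfy $d_K(c,\tilde c)>s_m$. Both agents survive the iteration, so $K'\supseteq K'_C\cup K'_{\tilde C}$. Following either agent's anchors from level $m$ down to level $j$, and then going to $z$, gives a route of $d_{K'}$-length at most
$$2r_m+2r_{m-1}+\dots+2r_{j+1}+r_j\le3r_m .$$
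Thus $d_{K'}(c,\tilde c)\le6r_m$. Neither agent is disturbed, which contradicts Lemma 4. ∎

**Lemma 6 (Bottom level).** *Under (1), $U_0\le2\varepsilon$.*

*Proof.* Every resolved vertex has clearance at least $r_0$. A level-0 anchor is therefore initially unresolved, and its gain is 1 if the call resolves it.

Fix $v$ and consider the clean pairs with anchor $v$ whose call leaves $v$ unresolved. By Lemma 5 with $z=v$, their calls are totally ordered by precedence. In the last of these calls, a clean agent stands at $v$ holding the measurements of all these pairs, and fails to resolve $v$. So there are at most $\tau_v/r_0$ such pairs. With Lemma 3,
$$U_0\le\varepsilon+\frac{H}{r_0M_0}=\varepsilon+\frac H{Qkh}\le2\varepsilon .\qquad∎$$

**Lemma 7 (Sampled progress is representative).** *Under (1), $\mathbb E\bar U_j\le\mathbb EU_j+9\varepsilon$ for every $j<J$.*

*Proof.* **Cells.** Put $\eta=\varepsilon h_j$. Independently of the execution, fix a maximal set $\mathcal Z\subseteq V$ with pairwise true distances at least $\eta$. Assign each vertex to a point of $\mathcal Z$ at distance less than $\eta$. This partitions $V$ into *cells*. On the cell of $z$, the gain $g_C$ differs from $g_C(z)$ by at most $2\varepsilon$.

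If $|\mathcal Z|\ge2$, then $|\mathcal Z|\le2\tilde W/\eta$, because a closed walk of length $2\tilde W$ visits every vertex. In this case set $\beta=2\ell/\varepsilon$. If $|\mathcal Z|=1$, set $\beta=0$.

**Concentration.** For a level-$j$ call $C$, let $N_z$ count the agents whose anchor is in the cell of $z$. Let $\mu_z$ be the total mass that the distributions $p_{i,C}$ give to this cell. Call $C$ *balanced* if
$$N_z\le(1+\varepsilon)\mu_z+\beta\qquad\text{for all }z.$$
With a single cell this always holds.

Otherwise, condition on the history just before the anchors are drawn. The team and the distributions are then fixed, and the draws are independent. Hence $\mathbb Ee^{\varepsilon N_z}\le e^{(e^\varepsilon-1)\mu_z}\le e^{\varepsilon(1+\varepsilon)\mu_z}$. By Markov's inequality and a union bound, $C$ is unbalanced with probability at most $ne^{-2\ell}\le e^{-\ell}\le\varepsilon$. The expected number of pairs in unbalanced calls is therefore at most $\varepsilon M_j$.

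**One call.** Say that $z$ is *productive* in $C$ if $g_C(z)\ge\varepsilon$ and its cell contains the anchor of a clean pair $(i,C)$. Let $P_C$ be the number of productive points. For balanced $C$,
$$\begin{aligned}
\sum_{i:\,(i,C)\text{ clean}}g_C(c_{i,C})&\le3\varepsilon|A_C|+\sum_{z\text{ productive}}N_z\,g_C(z)\\
&\le4\varepsilon|A_C|+\sum_z\mu_z\,g_C(z)+\beta P_C\\
&\le6\varepsilon|A_C|+\sum_{i\in A_C}\langle p_{i,C},g_C\rangle+\beta P_C .
\end{aligned}\tag{2}$$
These inequalities hold however $g_C$ depends on the draws.

**Counting productive points.** Suppose $z$ is productive in $C$. Then $f_{K'_C}(z)\ge\eta$, so a shortest path from $z$ to the clean anchor lies in $K'_C$. Their known distance is thus less than $\eta\le r_j$. By Lemma 5, the calls in which $z$ is productive are totally ordered by precedence.

In each of these calls the clearance of $z$ starts below $r_j+\eta=(B+1)\eta$ and rises by at least $\eta$. So there are at most $B+1\le2B$ of them. Using $\ell/\varepsilon^2=\varepsilon B$ and (1),
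$$\frac\beta{M_j}\sum_CP_C\le\frac{2\ell}\varepsilon\cdot2B\cdot\frac{2\tilde W}{\varepsilon h_j}\cdot\frac{h_j}{kh}=\varepsilon\,\frac{8B^2\tilde W}{kh}\le\varepsilon.\tag{3}$$

**Conclusion.** By (2), a balanced call satisfies
$$\sum_{i\in A_C}\big(1-\langle p_{i,C},g_C\rangle\big)\le\sum_{i:\,(i,C)\text{ clean}}\big(1-g_C(c_{i,C})\big)+\#\{i:(i,C)\text{ unclean}\}+6\varepsilon|A_C|+\beta P_C .$$
For an unbalanced call the left side is at most $|A_C|$. Sum over calls, and note that every clean pair is counted in $U_j$. After division by $M_j$, the unclean pairs, the unbalanced calls and the term (3) each add at most $\varepsilon$ in expectation. ∎

**Lemma 8 (Progress passes upward).** *For $1\le j\le J$, $U_j\le\bar U_{j-1}+7\varepsilon$.*

*Proof.* Fix a level-$j$ call $C$ and an agent $i$ that survives it. Write $c=c_{i,C}$ and $g=g_C(c)$. Let $o_i$ be the number of iterations in which $i$ is active but omitted by Lemma 1. We claim that
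$$1-g\le\frac1B\sum_{C'}\big(1-\langle p_{i,C'},g_{C'}\rangle\big)+6\varepsilon+\frac{o_i}B,\tag{4}$$
where $C'$ ranges over the immediate subcalls of $C$ that $i$ joins. This is trivial if $g=1$. So assume $g<1$, in which case $i$ is active throughout. Divide its draws into *stages*, each beginning with a refresh.

**Gain within a stage.** Consider the normalizing constant
$$Y=\sum_{u\in X_i}e^{-\varepsilon f_K(u)/h_{j-1}}\,\mathbf 1[f_K(u)<r_{j-1}].$$
It is at most $n$ when the stage begins, does not increase during the stage, and exceeds $e^{-\varepsilon Q}$ at every draw. Agent $i$ carries back the final log of each subcall $C'$ that it joins. That iteration therefore multiplies $Y$ by at most
$$\sum_up_{i,C'}(u)e^{-\varepsilon g_{C'}(u)}\le1-(1-e^{-\varepsilon})\langle p_{i,C'},g_{C'}\rangle\le\exp\Big(-\frac{\varepsilon}{1+\varepsilon}\langle p_{i,C'},g_{C'}\rangle\Big).$$
Apply this to all draws of the stage except the last, which contributes at most 1. Since $\ln n\le\varepsilon^2Q$, the sum of $\langle p_{i,C'},g_{C'}\rangle$ over the stage is at most
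$$\frac{1+\varepsilon}{\varepsilon}(\ln n+\varepsilon Q)+1\le(1+\varepsilon)^2Q+1\le(1+4\varepsilon)Q .$$

**Number of stages.** Let $K\subseteq K'$ be the resolved sets at two consecutive refreshes. Take a shortest path from $c$ to $V\setminus K'$. Its length is below $2r_j$, because $i$ is active.

Let $u$ be its first vertex outside $K$. The part of the path up to $u$ uses only edges at $K$, so $u$ was put in the list at the earlier refresh. The later refresh then implies $f_{K'}(u)\ge r_{j-1}$. Splitting the path at $u$ gives
$$f_{K'}(c)\ge f_K(c)+r_{j-1}.$$
There are thus at most $1+gh_j/r_{j-1}=1+gB/Q$ stages.

Combining the two bounds, and using $Q=\varepsilon B$,
$$\sum_{C'}\langle p_{i,C'},g_{C'}\rangle\le(1+4\varepsilon)(Q+gB)\le(g+6\varepsilon)B .$$
Agent $i$ joins exactly $B-o_i$ subcalls, so (4) follows.

Lemma 1 gives $\sum_io_i\le\varepsilon B|A_C|$. Sum (4) over all pairs counted in $U_j$. The lemma follows because $M_{j-1}=BM_j$ and all terms of $\bar U_{j-1}$ are nonnegative. ∎

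**Proposition 1.** *Given any history before it, a block at scale $h\ge16B^2T^\star$ completes the exploration with probability at least $1-4^{-\ell}$.*

*Proof.* For each run, Lemmas 2 and 6–8 give
$$\mathbb EU_J\le2\varepsilon+16\varepsilon J\le18\varepsilon\ell=0.09 .$$
Call a run *bad* if at least half of its agents survive and some vertex is unresolved in its final log. In a bad run the final clearance of $x_0$ is at most $\tilde D\le h/8$, so $U_J\ge\frac12\cdot\frac78$. By Markov's inequality, each run is bad with conditional probability less than $1/4$.

At most $\log_2N\le\ell$ runs can lose more than half of their agents. A failing block therefore contains at least $3\ell$ bad runs. This has probability at most $2^{4\ell}4^{-3\ell}=4^{-\ell}$. ∎

*Proof of Theorem 1.* The stopping rule is correct because $G$ is connected. Let $h^\star$ be the least power of two that is at least $16B^2T^\star$, so that $h^\star=O(\ell^8T^\star)$. By Lemma 2, a block at scale $h$ lasts $O(\ell^{16}h)$. All blocks up to scale $h^\star$ therefore take total time $O(\ell^{24}T^\star)$.

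By Proposition 1, they suffice with probability at least $1-4^{-\ell}\ge1-\delta$. The block at scale $2^th^\star$ is reached with probability at most $4^{-t}$, which gives the bound in expectation. ∎

## C Proof for Theorem 2 (Lower bounds)

**Deterministic teams.** Join the depot to $N^2$ *entrances* by edges of length $N$. Connect the entrances by a path of unit edges, in an order to be determined. Then $D=N$ and $W=N^2+N-1$, so $T^\star\le3N$.

We simulate the algorithm and maintain a prefix $v_1,\dots,v_m$ of the path, starting with one arbitrary entrance. Simultaneous arrivals are processed one at a time. While unlisted entrances remain, we apply two rules.

- When an agent reaches an unlisted entrance, we append it.
- Whenever the last listed entrance has been visited, we append an unlisted one.

All visited entrances are listed and have their neighbours determined. The simulation is thus consistent with a fixed graph.

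By time $t$ there are at most $N\cdot t/N=t$ arrivals at entrances over long edges, and each adds at most two entries. An arrival over a unit edge adds one entry, and only if it reaches the last entry $v_m$. The edge $v_{m-1}v_m$ was unknown before $v_m$ was listed, so such an arrival occurs at least one time unit after the list last grew. Hence $m\le1+3t$, and visiting every entrance takes time at least $(N^2-1)/3=\Omega(NT^\star)$.

**Teams without communication.** Take $m=\lceil8\ln(2N)\rceil$ layers of $N$ vertices each. Choose one *special* vertex in each layer, uniformly and independently. Join the depot to all of layer 1. For $t<m$, join the special vertex of layer $t$ to all of layer $t+1$. With unit lengths, $T^\star=2m$.

Fix all coins and consider one agent. Given the earlier special vertices, the order in which it searches layer $t$ is fixed until it finds the special one. The rank of that vertex in this order is uniform on $\{1,\dots,N\}$. So the search takes time at least $N/2$ with conditional probability at least $1/2$.

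By the Azuma–Hoeffding inequality, fewer than $m/4$ layers take this long with probability at most $e^{-m/8}\le1/(2N)$. With probability at least $1/2$, therefore, no agent reaches the last special vertex before time $mN/8$. Averaging over the coins, some fixed tree has expected exploration time at least $mN/16=NT^\star/32$. ∎

## D Proof for Theorem 3 (SafeMeet)

We first identify $\bar R$. We then couple SafeMeet to a process on a fixed graph, and finally bound its time and coverage.

**The reachable set.** In [1], a reached location $z$ certifies $v$ if $q(z)\ge\epsilon_q+L_qd(z,v)$. Let $d$ be the hop metric and $\kappa=L_q+\epsilon_q$. If $z$ certifies $v\ne z$, the Lipschitz property makes every vertex before $v$ on a shortest path from $z$ open. Conversely, an open location certifies its neighbours. So the closure of $\{x_0\}$ under certification is $\bar R$.

**An ideal process.** For the $a$-th run, give an edge-node $e=\{u,v\}$ the least workload $\tau_e\ge1$ such that
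$$2\omega_a(\nu)<\min\{\gamma_u,\gamma_v\}\qquad\text{for all }\nu\ge\tau_e .$$
Then $\tau_e=\tilde O(1+\sigma^2/\gamma_u^2+\sigma^2/\gamma_v^2)$, with logarithmic dependence on $a$.

The *ideal process* resolves $e$ correctly as soon as the test stops or $\tau_e$ measurements are held. It is an execution of MeetEx on the fixed auxiliary graph.

**Confidence intervals.** The level-$j$ calls of a run occupy $B^{J-j}$ fixed time intervals, which we call *slots*. Fix a run, an agent $i$, a level-0 slot $t$, an edge-node $e$ and an endpoint of $e$.

Consider a measurement of $e$ by an agent $i'$ in a level-0 slot $t'\le t$. *Select* it if $i$ and $i'$ belong to the same call in the smallest slot containing both $t$ and $t'$. If $i$ tests $e$ in slot $t$, its log contains exactly the selected measurements of $e$.

Whether a measurement is selected is determined before it is taken. The selected noise terms therefore form an initial segment of an independent $\mathcal N(0,\sigma^2)$ sequence. The mean of the first $\nu$ exceeds $\omega_a(\nu)$ in absolute value with probability at most
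$$\frac{\delta}{18a^2\nu^2n^2NB^7}.$$
There are $N$ agents, at most $B^J\le nB^7$ level-0 slots, and at most $2n$ choices of node and endpoint. Summing also over $a$ and $\nu$, all intervals are valid with probability at least $1-\delta/3$.

On this event every test that stops is correct, and every test stops once $\tau_e$ measurements are held. SafeMeet then coincides with the ideal process. In particular it stays in $\bar R$ and is safe.

**Time.** The auxiliary graph has radius at most $2D_q$, and
$$W+H=\tilde O\Big(\sum_{v\in\bar R}\deg(v)\big(1+\sigma^2/\gamma_v^2\big)\Big).$$
Runs at scale $h$ have $a\le4\ell(1+\log_2h)$, so their workloads depend only doubly logarithmically on $h$. Proposition 1 thus applies at some scale $h=\tilde O(D_q+(W+H)/N)$. Exploration ends by that block with probability at least $1-\delta/3$.

Measuring the density and moving to the final placement take a further $O(D_q+\nu_\rho|\bar R|/N)$ time units.

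**Coverage.** With probability at least $1-\delta/3$, the clipped means $\hat\rho$ satisfy $|\hat\rho-\rho|\le\epsilon_\rho/2$ on $\bar R$. Then $|F(\cdot;\hat\rho)-F(\cdot;\rho)|\le\epsilon_\rho/2$. For an optimal placement $X_\star$, the greedy guarantee gives
$$F(X;\rho)\ge\Big(1-\frac1e\Big)F(X_\star;\hat\rho)-\frac{\epsilon_\rho}2\ge\Big(1-\frac1e\Big)F(X_\star;\rho)-\epsilon_\rho .$$
A union bound over the three failure events completes the proof. ∎
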